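\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Real Zeros Through Gumbel Noise:\\ Kushnirenko's Bound Holds on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kushnirenko conjectured that $n$ real polynomials in $n$ variables, with $t_1,\dots,t_n$ terms, have at most $\prod_i(t_i-1)$ nondegenerate common zeros in the positive orthant. This is false in the worst case. For independent centered Gaussian coefficients of arbitrary variances, the known bound on the expected number of zeros was quadratic in each $t_i$. We prove that Kushnirenko's bound holds in expectation, for all supports and all variances. It is tight up to a factor of at most $2^n$. For unit variances, B\"urgisser conjectured a bound proportional to $\sqrt{t_1\cdots t_n}$. We show that this conjecture is false for every $n\geq2$, and that it holds up to logarithmic factors. For unmixed systems with $t$ terms we lower the known bound from $O(t^n)$ to $O(t^{(n+1)/2})$, which is optimal for odd $n$. Our method comes from the analysis of $k$NN attention \citep{haris2024}. We treat exponent vectors as keys, perturb their scores with Gumbel noise, and charge real zeros to the optima of random linear programs.
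\end{abstract}

\section{Introduction}
By Descartes' rule of signs, a univariate polynomial with $t$ terms has at most $t-1$ positive zeros, whatever its degree. Finding the right analogue for systems is a central problem of real algebraic geometry. In the 1970s Kushnirenko proposed that $n$ equations in $n$ variables, with $t_1,\dots,t_n$ terms, have at most $\prod_i(t_i-1)$ nondegenerate positive zeros. \citet{bihan2016} proved this bound for tropical systems. For real systems it fails, as the pair of trinomials with five zeros given by \citet{haas2002} shows. The general upper bounds of \citet{khovanskii1991} and \citet{bihansottile2007} grow at least exponentially with the number of terms.

Much better bounds are available for random coefficients. \citet{betc2019} studied \emph{unmixed} Gaussian systems, whose equations share the same $t$ monomials and the same variances. They bounded the expected number of positive zeros by $2^{1-n}\binom tn$. For arbitrary supports and variances, \citet{ett2023} proved the bound $4^{-n}\prod_it_i(t_i-1)$. Unit variances lead to fewer zeros. In one variable, the largest possible expectation is then $\Theta(\sqrt t)$ \citep{jindal2020}. In $n$ variables, \citet{burgisser2023} proved the bound $(2\pi)^{-n/2}V_0\prod_i(t_i-1)$, where $V_0$ is the number of vertices of the Minkowski sum of the Newton polytopes. He conjectured that, for some function $\kappa$, the expectation is at most
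\begin{align}
\kappa(n)\,V_0\sqrt{t_1\cdots t_n}. \label{eq:conjecture}
\end{align}
To our knowledge, these are the best known growth rates in the numbers of terms. They leave two main questions open. Does Kushnirenko's bound hold on average? Is B\"urgisser's conjecture true?

We answer both with an idea from the theory of efficient Transformers. \citet{haris2024} writes attention and its gradients as expectations over softmax distributions. He then handles those distributions with the lazy Gumbel sampling of \citet{mussmann2017}, in which a key outside the top of the ranking matters only if its noise exceeds a cutoff. That analysis fixes a query and draws the noise. We fix the noise and let the query vary. The queries at which no key overcomes the cutoff form a convex polyhedron, and this convexity allows us to integrate softmax expectations over all queries at once.

\paragraph{Notation}
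Let $[n]:=\{1,\dots,n\}$. For $i\in[n]$, let $A_i\subset\R^n$ be a \emph{support} of size $t_i\geq1$, and let $\sigma_{i,a}>0$ for $a\in A_i$. We study the system
\begin{align}
f_i(x):=\sum_{a\in A_i}\sigma_{i,a}\,\xi_{i,a}\,e^{\ip ax}=0,\qquad i\in[n],\quad x\in\R^n,
\end{align}
where the $\xi_{i,a}$ are independent standard Gaussians. For integer supports, the substitution $y_j=e^{x_j}$ identifies its zeros with the positive zeros of a polynomial system. We write $N(X)$ for the number of zeros in a Borel set $X$, and $N:=N(\R^n)$. Almost surely all zeros are nondegenerate (Lemma \ref{lem:sard}). The system is \emph{unmixed} if neither $A_i$ nor $\sigma_{i,a}$ depends on $i$. We write $\softmax(s)_a:=e^{s_a}/\sum_be^{s_b}$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $n$. Our starting point is the following standard formula.

\begin{lemma}[Kac--Rice formula, {\citealp[Theorem 6.2]{azais2009}}]
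\label{lem:rice}
Let $F:\R^n\to\R^n$ be a Gaussian random field with $C^1$ paths. Suppose that each $F(x)$ has a density $\rho_x$, and that almost surely $F$ has no degenerate zero. Then the expected number of zeros of $F$ in a Borel set $X$ is
$$\int_X\E\big[\,|\det F'(x)|\;\big|\;F(x)=0\,\big]\,\rho_x(0)\,dx.$$
\end{lemma}

Further background is collected in Appendix \ref{app:prelims}.

\subsection{Our Contributions}
\subsubsection{Kushnirenko's Bound on Average}
Our main theorem makes no assumption on the supports or the variances.

\begin{theorem}
\label{thm:kushnirenko}
For all supports and variances,
\begin{align}
\E[N]\leq\prod_{i=1}^n\min\left\{\frac{3t_i}{\pi\sqrt2},\ \frac{t_i(t_i-1)}4\right\}\leq\left(\frac{2\sqrt2}{\pi}\right)^{n}\prod_{i=1}^n(t_i-1).
\end{align}
For any given $t_1,\dots,t_n$, the supremum of $\E[N]$ is at least $2^{-n}\prod_i(t_i-1)$.
\end{theorem}

Since $2\sqrt2/\pi<0.901$, Kushnirenko's bound holds in expectation. By Markov's inequality, a random system violates it with probability at most $0.901^n$.

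\subsubsection{Resolving B\"urgisser's Conjecture}
For unit variances, the exponent $1/2$ in \eqref{eq:conjecture} is correct, but a logarithmic correction is unavoidable.

\begin{theorem}
\label{thm:sqrt}
If all $\sigma_{i,a}=1$, then
\begin{align}
\E[N]\leq\left(\frac2\pi\right)^nV_0\prod_{i=1}^n\sqrt{t_i}\,(1+\ln t_i).
\end{align}
\end{theorem}

\begin{theorem}
\label{thm:counter}
Let $n\geq2$ and let $t$ be sufficiently large. There are systems with integer supports, unit variances and at most $t$ terms per equation, of each of the following kinds:
\begin{enumerate}
\item A system with $V_0\leq2^n$ and $\E[N]=\Omega\big(t^{n/2}(\ln t)^{\lfloor n/2\rfloor}\big)$.
\item An unmixed system with $V_0=n+1$, for which $\E[N]=\Omega(t^{n/2}\ln t)$ if $n$ is even and $\E[N]=\Omega(t^{n/2})$ if $n$ is odd.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:conjecture} fails for every $n\geq2$, even if $\kappa(n)V_0$ is replaced by an arbitrary function of $n$ and $V_0$. We do not determine the exact power of the logarithm.

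\subsubsection{Unmixed Systems}
The same method roughly halves the exponent in the bound of \citet{betc2019}.

\begin{theorem}
\label{thm:unmixed}
Every unmixed system with $t$ terms has $\E[N]=O(t^{(n+1)/2})$. For all large $t$, some unmixed system with $t$ terms has $\E[N]=\Omega(t^{\lceil n/2\rceil})$. The two bounds match when $n$ is odd.
\end{theorem}

\section{Gumbel Noise as a Tool for Counting Zeros}

\subsection{Reformulating the Density of Zeros with Softmax Distributions}
Consider one equation and drop the index $i$. We regard the exponents $a\in A$ as \emph{keys} and the point $x$ as a \emph{query}. Define
\begin{align}
\ell_a(x):=\ip ax+\ln\sigma_a,\qquad p(x):=\softmax(2\ell(x)),\qquad r_a(x):=\sqrt{p_a(x)}.
\end{align}
Let $\mu(x)$ and $C(x)$ be the mean and the covariance matrix of a key drawn from $p(x)$. In the language of attention, $\mu$ is the output when the values equal the keys, and $2C$ is its derivative with respect to the query. For $\theta\in\R^n$, let $\sd_x(\theta):=\sqrt{\theta^TC(x)\theta}$ be the standard deviation of $\ip a\theta$ under $p(x)$.

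\begin{lemma}
\label{lem:density}
Let $g_i(x)\sim\mathcal N(0,C_i(x))$ be independent for $i\in[n]$. Then
\begin{align}
\E[N(X)]=(2\pi)^{-n/2}\int_X\E\,|\det(g_1(x),\dots,g_n(x))|\,dx.
\end{align}
\end{lemma}
\begin{proof}
The function $F_i:=\sum_a\xi_{i,a}r_{i,a}$ is a positive multiple of $f_i$, and $F_i(x)\sim\mathcal N(0,1)$. Differentiation gives $\nabla r_a=r_a\,(a-\mu)$. Hence $\nabla F_i(x)$ has covariance $C_i(x)$. Its covariance with $F_i(x)$ is $\sum_ap_a(a-\mu)=0$, so the two are independent. The claim now follows from Lemma \ref{lem:rice}.
\end{proof}

\subsection{Charging Zeros to Random Linear Programs}
A \emph{wall} is an ordered pair $w=(a,b)$ of distinct keys of one equation. Its \emph{normal} is $d_w:=b-a$, and its \emph{reverse} is $\bar w:=(b,a)$.

\begin{definition}[Cells and intensities]
A \emph{random cell} $Q\subset\R^n$ is of one of the following two kinds. Its \emph{intensity} assigns a function $J_w:\R^n\to[0,\infty)$ to every wall $w$.
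\begin{itemize}
\item A \emph{polyhedral cell} has an owner $a\in A$ and independent thresholds $c_b$, $b\neq a$, with densities $\varphi_b$. It is the set $Q=\{x:\ip{b-a}x\leq c_b\text{ for all }b\neq a\}$. Its walls are the pairs $(a,b)$, and
$$J_{(a,b)}(x):=\varphi_b(\ip{b-a}x)\prod_{b'\neq a,b}\Pr\big[c_{b'}>\ip{b'-a}x\big].$$
\item A \emph{flat cell} is a hyperplane $Q=\{x:\ip{b-a}x=c\}$, where $a\neq b$ are fixed and the threshold $c$ has a density $\varphi$. Its walls are $(a,b)$ and $(b,a)$, and $J_{(a,b)}(x)=J_{(b,a)}(x):=\varphi(\ip{b-a}x)$.
\end{itemize}
We set $J_w:=0$ for all other walls. An \emph{intensity of mass $m$} is a mixture $\int J^\omega\,d\nu(\omega)$ of intensities of random cells, where $\nu$ is a positive measure of total mass $m$.
\end{definition}

Intensities can be added and multiplied by positive constants, and their masses change accordingly. Let $\mathbf w=(w_1,\dots,w_n)$ consist of one wall from each equation, and put $D_{\mathbf w}:=|\det(d_{w_1},\dots,d_{w_n})|$. For $u\in\R^n$, let $\mathcal W(u)$ be the set of tuples $\mathbf w$ whose normals form a basis in which all coordinates of $u$ are strictly positive.

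\begin{lemma}
\label{lem:lp}
For each $i\in[n]$, let $J_i$ be an intensity of mass $m_i$ for the $i$-th equation. Then for every $u\in\R^n$,
\begin{align}
\sum_{\mathbf w\in\mathcal W(u)}D_{\mathbf w}\int_{\R^n}\prod_{i=1}^nJ_{i,w_i}(x)\,dx\leq\prod_{i=1}^nm_i.
\end{align}
\end{lemma}
\begin{proof}
By Tonelli's theorem, we may assume that each $J_i$ is the intensity of a single random cell $Q_i$, so that $m_i=1$. Draw these cells independently and let $Q:=\bigcap_iQ_i$.

A tuple $\mathbf w\in\mathcal W(u)$ contributes only if each $w_i$ is a wall of $Q_i$. In that case the $n$ hyperplanes that carry these walls meet in one point $x_{\mathbf w}$. Let $\mathcal B_{\mathbf w}$ be the event that $x_{\mathbf w}$ strictly satisfies all the remaining inequalities of the polyhedral cells. The $n$ thresholds of the chosen walls are independent of all other thresholds. They are related to $x_{\mathbf w}$ by a linear map with Jacobian $D_{\mathbf w}$. Changing variables gives
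$$\Pr[\mathcal B_{\mathbf w}]=D_{\mathbf w}\int_{\R^n}\prod_iJ_{i,w_i}(x)\,dx.$$

It remains to show that these events are disjoint. On $\mathcal B_{\mathbf w}$ we have $x_{\mathbf w}\in Q$, and every $x\in Q$ satisfies $\ip{d_{w_i}}{x-x_{\mathbf w}}\leq0$ for all $i$. Since $u$ has positive coordinates in this basis, $x_{\mathbf w}$ is the unique maximizer of $\ip u\cdot$ on $Q$. If $\mathcal B_{\mathbf w'}$ also holds, then $x_{\mathbf w'}=x_{\mathbf w}$. A polyhedral cell has exactly one tight inequality at this point, so $w_i'=w_i$ for such cells. For a flat cell we have $w_i'\in\{w_i,\bar w_i\}$. Reversing a wall changes the sign of the corresponding coordinate of $u$, so $w_i'=w_i$ in this case too.
\end{proof}

We say that an intensity $J$ \emph{covers} an equation on a set $X$ if
\begin{align}
\sd_x(\theta)\leq\sum_{\{a,b\}}\sqrt{J_{(a,b)}(x)\,J_{(b,a)}(x)}\;|\ip{b-a}\theta|\qquad\text{for all }x\in X,\ \theta\in\R^n. \label{eq:cover}
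\end{align}
The sum runs over unordered pairs of distinct keys. This condition involves a single equation, and the next theorem shows that it is all we need.

\begin{theorem}
\label{thm:master}
Suppose that, for each $i\in[n]$, the $i$-th equation is covered on a Borel set $X$ by an intensity of mass $m_i$. Then $\E[N(X)]\leq\prod_i(m_i/\pi)$.
\end{theorem}
\begin{proof}
Fix $x\in X$. When all its other arguments are fixed, the determinant in Lemma \ref{lem:density} is a linear form $\ip{g_i}\theta$ in its $i$-th argument, and $\E|\ip{g_i}\theta|=\sqrt{2/\pi}\,\sd_{i,x}(\theta)$. By \eqref{eq:cover}, we may therefore replace $g_i$ by the normals of the walls, with the corresponding weights. We do this for $i=1,\dots,n$ in turn.

Choose $u$ outside the finitely many proper subspaces spanned by normals. Every tuple of unordered pairs with nonzero determinant has exactly one orientation $\mathbf w\in\mathcal W(u)$. Hence
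$$\E[N(X)]\leq\pi^{-n}\sum_{\mathbf w\in\mathcal W(u)}D_{\mathbf w}\int_{\R^n}\Big(\prod_iJ_{i,w_i}\Big)^{1/2}\Big(\prod_iJ_{i,\bar w_i}\Big)^{1/2}dx.$$
Reversing all walls is a bijection from $\mathcal W(u)$ to $\mathcal W(-u)$. The Cauchy--Schwarz inequality thus gives
$$\E[N(X)]\leq\pi^{-n}\Bigg(\sum_{\mathbf w\in\mathcal W(u)}D_{\mathbf w}\int\prod_iJ_{i,w_i}\,dx\Bigg)^{1/2}\Bigg(\sum_{\mathbf w\in\mathcal W(-u)}D_{\mathbf w}\int\prod_iJ_{i,w_i}\,dx\Bigg)^{1/2}.$$
By Lemma \ref{lem:lp}, each of the two sums is at most $\prod_im_i$.
\end{proof}

\begin{remark}
Charging a vertex to a linear program in the direction $u$ or $-u$ is the idea behind the proof of the asymptotic upper bound theorem by \citet{seidel1995}. Weighting a vertex by its probability of surviving random constraints is in the spirit of \citet{clarksonshor1989}.
\end{remark}

\subsection{Building Cells from a Gumbel Cutoff}
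Fix a key $a$, an inverse temperature $\beta>0$ and a cutoff $B\in\R$. Give every other key $b$ independent standard Gumbel noise $G_b$, and consider the queries at which no key beats $a$ by more than the cutoff:
\begin{align}
Q(a,\beta,\lambda):=\{x:\ \beta\ell_b(x)+G_b\leq\beta\ell_a(x)+B\ \text{ for all }b\neq a\},\qquad\lambda:=e^{-B}.
\end{align}

\begin{lemma}
\label{lem:gumbel-cell}
Let $q:=\softmax(\beta\ell(x))$. The set $Q(a,\beta,\lambda)$ is a polyhedral cell with intensity
\begin{align}
J_{(a,b)}(x)=\beta\lambda\,\frac{q_b}{q_a}\,\exp\Big(\lambda-\frac\lambda{q_a}\Big).
\end{align}
\end{lemma}
\begin{proof}
The thresholds are $c_b=(B-G_b)/\beta+\ln(\sigma_a/\sigma_b)$. They are independent, and
$$\Pr[c_b>y]=\exp\big(-\lambda(\sigma_b/\sigma_a)^\beta e^{\beta y}\big).$$
At $y=\ip{b-a}x$ this probability is $e^{-\lambda q_b/q_a}$, and the density of $c_b$ is $\beta\lambda(q_b/q_a)e^{-\lambda q_b/q_a}$. Multiply these factors and use $\sum_{b\neq a}q_b=1-q_a$.
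\end{proof}

The natural choice is $\beta=2$, which gives $q=p$. However, a key of small probability $p_a$ can contribute $\sqrt{p_a}$ to the standard deviation, and at $\beta=2$ it appears on a wall too rarely to pay for this. A higher temperature solves the problem.

\begin{lemma}
\label{lem:cut}
Let $q:=\softmax(\frac43\ell(x))$. For all $\theta\in\R^n$,
\begin{align}
\sd_x(\theta)\leq\sqrt2\sum_{\{a,b\}}(q_aq_b)^{3/4}\,|\ip{b-a}\theta|.
\end{align}
\end{lemma}
\begin{proof}
We have $q_a=r_a^{4/3}/T$, where $T:=\sum_ar_a^{4/3}$. Split $A$ into two nonempty sets $S_1$ and $S_2$, and put
$$P_j:=\sum_{a\in S_j}r_a^2,\qquad R_j:=\sum_{a\in S_j}r_a,\qquad\rho_j:=R_j/\sqrt{P_j}\geq1.$$
H\"older's inequality gives $\sum_{a\in S_j}r_a^{4/3}\leq R_j^{2/3}P_j^{1/3}=(\rho_jP_j)^{2/3}$. Since $P_1+P_2=1$,
$$T^{3/2}\leq\rho_1\rho_2\big(P_1^{2/3}+P_2^{2/3}\big)^{3/2}\leq\sqrt2\,\rho_1\rho_2.$$
Consequently,
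\begin{align}
\sqrt2\sum_{a\in S_1,\,b\in S_2}(q_aq_b)^{3/4}=\frac{\sqrt2\,R_1R_2}{T^{3/2}}\geq\sqrt{P_1P_2}. \label{eq:cut}
\end{align}
The right-hand side is the standard deviation of the indicator of $S_1$ under $p$.

Up to an additive constant, the function $a\mapsto\ip a\theta$ is the integral over $\tau$ of the indicators of the sets $\{a:\ip a\theta>\tau\}$, where $\tau$ runs from its minimum to its maximum. The standard deviation is a seminorm, so $\sd_x(\theta)$ is at most the integral of the standard deviations of these indicators. Apply \eqref{eq:cut} for each $\tau$. A pair $\{a,b\}$ is separated for $\tau$ in an interval of length $|\ip{b-a}\theta|$, which gives the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:kushnirenko}]
We give two ways to cover an equation with $t$ terms on all of $\R^n$.

\emph{Gumbel cells.} Fix $a$ and average the cells $Q(a,\frac43,\lambda)$ over the probability density $\lambda^{-1/2}e^{-\lambda}/\sqrt\pi$ on $(0,\infty)$. By Lemma \ref{lem:gumbel-cell}, the resulting intensity on the wall $(a,b)$ is
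$$\frac43\cdot\frac{q_b}{q_a}\cdot\frac1{\sqrt\pi}\int_0^\infty\lambda^{1/2}e^{-\lambda/q_a}\,d\lambda=\frac23\,q_b\,q_a^{1/2}.$$
Sum over $a$ and multiply by $3/\sqrt2$. This gives an intensity of mass $3t/\sqrt2$ with $J_{(a,b)}=\sqrt2\,q_bq_a^{1/2}$ for every wall. Then $\sqrt{J_{(a,b)}J_{(b,a)}}=\sqrt2(q_aq_b)^{3/4}$, so $J$ covers the equation by Lemma \ref{lem:cut}.

\emph{Flat cells.} We have $\sd_x(\theta)^2=\sum_{\{a,b\}}p_ap_b\ip{b-a}\theta^2$, and therefore $\sd_x(\theta)\leq\sum_{\{a,b\}}\sqrt{p_ap_b}\,|\ip{b-a}\theta|$. Moreover,
$$\sqrt{p_ap_b}\leq\frac{\sqrt{p_ap_b}}{p_a+p_b}=\frac1{2\cosh(\ell_b-\ell_a)}.$$
The right-hand side is a function of $\ip{b-a}x$ with integral $\pi/2$. Taking one flat cell of weight $\pi/2$ for each pair gives a cover of mass $\frac\pi2\binom t2$.

Now use the cheaper cover for each equation and apply Theorem \ref{thm:master}. This proves the first inequality. The second holds because $3t\leq4(t-1)$ for $t\geq4$, and $t/4<2\sqrt2/\pi$ for $t\leq3$.
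\end{proof}

\begin{remark}
Flat cells alone recover the bound of \citet{ett2023}. Since the variances are arbitrary, we may also choose them at random and condition on them. The upper bound in Theorem \ref{thm:kushnirenko} therefore holds for independent coefficients that are scale mixtures of centered Gaussians, such as Laplace or Cauchy variables.
\end{remark}

\section{Sharper Bounds for Structured Systems}

\subsection{Counting Zeros under a Fixed Top Key}
The Gumbel cover above pays once for every possible owner. In a region where the key of highest score is known, a single owner suffices.

\begin{lemma}
\label{lem:top}
Let $|A|=t$ and $v\in A$. On the set $X_v:=\{x:\ell_v(x)\geq\ell_b(x)\text{ for all }b\in A\}$, the equation is covered by an intensity of mass at most $2\sqrt t\,(1+\ln t)$.
\end{lemma}
\begin{proof}
A variance is at most the second moment about any point, so
$$\sd_x(\theta)\leq\Big(\sum_{b\neq v}p_b\ip{b-v}\theta^2\Big)^{1/2}\leq\sum_{b\neq v}\sqrt{p_b}\,|\ip{b-v}\theta|.$$
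It therefore suffices to achieve $J_{(v,b)}J_{(b,v)}\geq p_b$ on $X_v$ for all $b\neq v$. We take $J$ to be the sum of two parts.

The first part mixes the cells $Q(v,2,\lambda)$ with the measure $\frac{e\sqrt t}2\,e^{-\lambda}\lambda^{-1}d\lambda$ on $[1/t,\infty)$. Its mass is at most $\frac{e\sqrt t}2(\ln t+e^{-1})$. On $X_v$ we have $p_v\geq1/t$. By Lemma \ref{lem:gumbel-cell}, its intensity on the wall $(v,b)$ is
$$e\sqrt t\,\frac{p_b}{p_v}\int_{1/t}^\infty e^{-\lambda/p_v}\,d\lambda=e\sqrt t\,p_b\,e^{-1/(tp_v)}\geq\sqrt t\,p_b.$$

For the second part, let $\psi(y):=\min\{t^{-1/2},e^{-y}\}$ for $y\geq0$, and $\psi(y):=0$ for $y<0$. Its integral is $t^{-1/2}(1+\frac12\ln t)$. Let $\delta_b:=\ell_v-\ell_b$, which is nonnegative on $X_v$. For each $b\neq v$, take the multiple of a flat cell whose intensity is $\psi(\delta_b)$ on both $(v,b)$ and $(b,v)$. These cells have total mass at most $\sqrt t\,(1+\frac12\ln t)$.

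Let $x\in X_v$. If $e^{-\delta_b}\geq t^{-1/2}$, then $J_{(v,b)}J_{(b,v)}\geq\sqrt t\,p_b\cdot t^{-1/2}=p_b$. Otherwise the flat cell alone gives $J_{(v,b)}J_{(b,v)}\geq e^{-2\delta_b}=p_b/p_v\geq p_b$. The total mass is at most
$$\sqrt t\,\Big(\frac32+\frac{e+1}2\ln t\Big)\leq2\sqrt t\,(1+\ln t).$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
Every vertex of $\operatorname{conv}(A_1)+\dots+\operatorname{conv}(A_n)$ has the form $v_1+\dots+v_n$ with $v_i\in A_i$. On its normal cone, each $v_i$ maximizes $\ell_{i,a}(x)=\ip ax$ over $a\in A_i$. By Lemma \ref{lem:top} and Theorem \ref{thm:master}, the expected number of zeros in this cone is at most $(2/\pi)^n\prod_i\sqrt{t_i}(1+\ln t_i)$. The union of the $V_0$ normal cones is $\R^n$.
\end{proof}

\subsection{Sharing the Noise across Equations}
In an unmixed system all equations have the same softmax distribution. We can then use a single set of noise variables, and consider one tie among $n+1$ keys in place of $n$ ties among pairs.

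Let $\mathcal S$ be the family of affinely independent sets $S=\{a_0,\dots,a_n\}\subset A$, and put $D_S:=|\det(a_1-a_0,\dots,a_n-a_0)|$. Choose $u$ outside all proper subspaces spanned by differences of keys. For every $S\in\mathcal S$ there is a unique expression $u=\sum_{a\in S}\alpha_aa$ with $\sum_{a\in S}\alpha_a=0$, and no $\alpha_a$ vanishes. The signs of the $\alpha_a$ split $S$ into two nonempty parts $S^+$ and $S^-$. The following analogue of Lemma \ref{lem:lp} is proved in Appendix \ref{app:ties}.

\begin{lemma}
\label{lem:ties}
Let $\beta\geq1$, $\gamma>0$ and $q:=\softmax(\beta\ell(x))$. For every nonempty $I\subset A$,
\begin{align}
\sum_{S\in\mathcal S:\ S^-=I}D_S\int_{\R^n}\prod_{a\in S^-}q_a^\gamma\prod_{b\in S^+}q_b\ dx\leq2\,\Gamma(\gamma)^{|I|}.
\end{align}
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:unmixed}]
All the $C_i$ are equal to one matrix $C$, so Lemma \ref{lem:density} gives $\E[N]=O\big(\int\sqrt{\det C}\,dx\big)$. For every key $v$ we have $C\preceq\sum_ap_a(a-v)(a-v)^T$. By the Cauchy--Binet formula,
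$$\sqrt{\det C}\leq\Big(\sum_{S\ni v}D_S^2\prod_{a\in S\setminus\{v\}}p_a\Big)^{1/2}\leq\sum_{S\ni v}D_S\prod_{a\in S\setminus\{v\}}r_a.$$
Let $R:=\sum_ar_a$ and average over $v$ with the weights $r_v/R$. This gives
$$\sqrt{\det C}\leq\frac{n+1}R\sum_{S\in\mathcal S}D_S\prod_{a\in S}r_a.$$

We again raise the temperature. Let $\beta:=2(n+1)/(n+2)$ and $\gamma:=1/(n+1)$, so that $1/\beta=(1+\gamma)/2$. Then $q_a=r_a^\beta/T$ with $T:=\sum_ar_a^\beta$. Since $\sum_ar_a^2=1$, H\"older's inequality gives $T\leq R^{2-\beta}=R^{2/(n+2)}$. Hence $T^{(n+1)/\beta}\leq R$, and
\begin{align}
\sqrt{\det C}\leq(n+1)\sum_{S\in\mathcal S}D_S\prod_{a\in S}q_a^{(1+\gamma)/2}. \label{eq:unmixed}
\end{align}

Fix $j\in[n]$. Sum Lemma \ref{lem:ties} over the sets $I$ of size $j$. Then replace $u$ by $-u$, which exchanges $S^+$ and $S^-$, and sum over the sets of size $n+1-j$. We obtain
$$\sum_{|S^-|=j}D_S\int\prod_{a\in S^-}q_a^\gamma\prod_{b\in S^+}q_b\,dx=O(t^j),\qquad\sum_{|S^-|=j}D_S\int\prod_{a\in S^-}q_a\prod_{b\in S^+}q_b^\gamma\,dx=O(t^{n+1-j}).$$
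The product in \eqref{eq:unmixed} is the geometric mean of these two integrands. By Cauchy--Schwarz, the sets with $|S^-|=j$ contribute $O(t^{(n+1)/2})$ to the integral of \eqref{eq:unmixed}. Summing over $j$ completes the proof.
\end{proof}

\section{Systems with Many Zeros}
All our lower bounds follow one pattern. We keep the Gaussian variables fixed and send a parameter to infinity. Near many separate locations the rescaled system converges to a simple one, whose zeros persist by Lemma \ref{lem:persist}. Fatou's lemma then bounds the expectation from below.

\subsection{Counterexamples to B\"urgisser's Conjecture}
\citet{jindal2020} used rapidly growing exponents to obtain $\Omega(\sqrt t)$ zeros in one variable. In the plane, we let the exponents grow along one axis and shrink along the other. The zeros then behave like the self-crossings of a Gaussian random walk, whose expected number is of order $t\ln t$ \citep{diao2005}.

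\begin{proof}[Proof of Theorem \ref{thm:counter}]
Split the coordinates into $\lfloor n/2\rfloor$ \emph{planar blocks} of two coordinates each and, if $n$ is odd, one \emph{linear block} of a single coordinate. Let $m:=\lfloor t/n\rfloor-3$, let $M\geq2$ be an integer, and put $L:=M^{m+1}$. In its own coordinates, a planar block has the support
$$\{(0,0),(L,0),(0,L)\}\ \cup\ \{(M^l,M^{m+1-l}):l\in[m]\},$$
and a linear block has the support $\{0,L\}\cup\{M^l:l\in[m]\}$. Since $2M^m\leq L$, their convex hulls are a triangle and a segment.

\emph{Windows.} A \emph{window} of a planar block is a pair $j<k$ in $[m]$, and its \emph{width} is $h:=k-j$. In this window we substitute $x=-(M^{-k}s_1,\,M^{j-m-1}s_2)$ with $s_1,s_2>0$. The $l$-th monomial becomes
$$\exp\big(-M^{l-k}s_1-M^{j-l}s_2\big).$$
As $M\to\infty$, it tends to $e^{-s_1}$ if $l=k$, to $e^{-s_2}$ if $l=j$, to $1$ if $j<l<k$, and to $0$ otherwise. The monomials of $(L,0)$ and $(0,L)$ tend to $0$. Counting the constant term, exactly $h$ monomials tend to $1$.

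A window of the linear block is an index $k\in[m]$, with width $h:=k$ and substitution $x=-M^{-k}s$. One monomial tends to $e^{-s}$, exactly $h$ tend to $1$, and the others tend to $0$.

All these limits hold in $C^1$ on compact subsets of the positive orthant in $s$. If every coordinate of $s$ is restricted to $(M^{-1/3},M^{1/3})$, then different windows correspond to disjoint sets of points $x$.

\emph{The unmixed system.} Let $A$ be the union of the supports of the blocks. It has at most $t$ elements, and its convex hull is a simplex. Choose one window in each of the $g:=\lceil n/2\rceil$ blocks, with widths $h_1,\dots,h_g$. The blocks share the constant term, so $H:=1+\sum_j(h_j-1)$ monomials tend to $1$. The limit system is
$$\sqrt H\,\eta_0+\sum_{i=1}^n\eta_ie^{-s_i}=0,$$
where $\eta_0,\dots,\eta_n$ are independent standard Gaussian vectors in $\R^n$. Almost surely, it has a nondegenerate zero with all $s_i>0$ exactly when the solution $z$ of $\eta_0+\sum_i\eta_iz_i=0$ lies in $(0,H^{-1/2})^n$. By Lemma \ref{lem:kernel}, this has probability $\Omega(H^{-n/2})$. Zeros that arise from different choices of windows are distinct for large $M$. Therefore
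\begin{align}
\liminf_{M\to\infty}\E[N]=\Omega\Big(\sum_{\text{choices of windows}}(h_1+\dots+h_g)^{-n/2}\Big). \label{eq:windows}
\end{align}
There are $\Omega(m^n)$ choices, and each has $\sum_jh_j\leq nm$. So the sum is always $\Omega(m^{n/2})$.

Suppose now that $n=2g$. A planar block has at least $m/2$ windows of each width $h\leq m/2$. The sum in \eqref{eq:windows} is then at least
$$\Big(\frac m2\Big)^g\sum_{1\leq h_1,\dots,h_g\leq m/2}(h_1+\dots+h_g)^{-g}=\Omega(m^{n/2}\ln m),$$
because every cube $[2^k,2^{k+1})^g$ within the range of summation contributes at least $(2g)^{-g}$. Taking $M$ large proves the second claim. This argument also applies when $n=1$.

\emph{The mixed system.} Give each planar block two equations and the linear block one equation, each using only the support of its own block. The Minkowski sum is a product of triangles and at most one segment, so $V_0\leq2^n$. The subsystems are independent and involve disjoint variables, so their expected numbers of zeros multiply. By the cases $n=2$ and $n=1$ above, a planar block contributes $\Omega(m\ln m)$ and a linear block contributes $\Omega(\sqrt m)$. This proves the first claim.
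\end{proof}

\subsection{Tightness for Arbitrary Variances}
The remaining two constructions are instances of the standard patchworking method; see \citet{sturmfels1994}.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:kushnirenko}]
Let $f_i(x):=\sum_{j=1}^{t_i}\xi_{i,j}e^{jx_i-Lj^2}$. At $x_i=2Lk$ we have
$$e^{-Lk^2}f_i=\sum_j\xi_{i,j}e^{-L(j-k)^2}\longrightarrow\xi_{i,k}\qquad\text{as }L\to\infty.$$
For large $L$, every sign change of $\xi_{i,1},\dots,\xi_{i,t_i}$ thus produces a zero of $f_i$ in the variable $x_i$. The expected number of sign changes is $(t_i-1)/2$. The equations are independent and use different variables, so $\liminf_{L\to\infty}\E[N]\geq2^{-n}\prod_i(t_i-1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:unmixed}]
The points $(j,j^2,\dots,j^{n+1})$, $j\in[t]$, are the vertices of a cyclic polytope. It is simplicial and has $\Theta(t^{\lceil n/2\rceil})$ facets \citep{ziegler1995}. Let $A\subset\mathbb Z^n$ be their projection onto the first $n$ coordinates, and let $h_a$ be the last coordinate of the point above $a$. Any $n+1$ points of $A$ are affinely independent, so no facet is vertical. After negating all $h_a$ if necessary, at least half of the facets are upper facets.

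Each upper facet gives a set $S\subset A$ of $n+1$ keys and a point $x_S$ such that $\ip a{x_S}+h_a$ is maximal exactly for $a\in S$. Take $\sigma_a:=e^{Lh_a}$ and substitute $x=Lx_S+s$. After division by a constant, the system converges as $L\to\infty$, in $C^1$ on compact sets, to
$$\sum_{a\in S}\xi_{i,a}e^{\ip as}=0,\qquad i\in[n].$$
Since $S$ is affinely independent, this system has a nondegenerate zero whenever the kernel of its coefficient matrix is a line that meets the open positive orthant. By Lemma \ref{lem:kernel}, this has probability $2^{-n}$. The points $x_S$ are distinct, so the resulting zeros are distinct for large $L$. Hence $\liminf_{L\to\infty}\E[N]=\Omega(t^{\lceil n/2\rceil})$.
\end{proof}

\section{Conclusion}
We bounded the density of real zeros by the rates at which Gumbel-perturbed scores tie, and we used convexity to integrate those rates. This proves Kushnirenko's bound on average and gives the optimal growth rate for unmixed systems in odd dimension. Together with our examples, it shows that B\"urgisser's conjecture fails, and that it fails only by logarithmic factors.

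Three gaps remain. The best base of the exponential factor in Theorem \ref{thm:kushnirenko} lies between $1/2$ and $2\sqrt2/\pi$, and it is natural to ask whether $\E[N]\leq2^{-n}\prod_i(t_i-1)$ always holds. For unit variances, $V_0\leq 2^n$ and at most $t$ terms per equation, the power of $\ln t$ that must accompany $t^{n/2}$ lies between $\lfloor n/2\rfloor$ and $n$. Finally, for unmixed systems in even dimension, the largest expectation lies between $\Omega(t^{n/2}\ln t)$ and $O(t^{(n+1)/2})$.

\begin{thebibliography}{99}

\bibitem[Aza\"is and Wschebor(2009)]{azais2009}
J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem[Bihan(2016)]{bihan2016}
F. Bihan. Irrational mixed decomposition and sharp fewnomial bounds for tropical polynomial systems. \emph{Discrete \& Computational Geometry}, 55, 2016.

\bibitem[Bihan and Sottile(2007)]{bihansottile2007}
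F. Bihan and F. Sottile. New fewnomial upper bounds from Gale dual polynomial systems. \emph{Moscow Mathematical Journal}, 7, 2007.

\bibitem[B\"urgisser(2023)]{burgisser2023}
P. B\"urgisser. Real zeros of mixed random fewnomial systems. In \emph{ISSAC}, 2023.

\bibitem[B\"urgisser et~al.(2019)]{betc2019}
P. B\"urgisser, A. A. Erg\"ur, and J. Tonelli-Cueto. On the number of real zeros of random fewnomials. \emph{SIAM Journal on Applied Algebra and Geometry}, 3(4), 2019.

\bibitem[Clarkson and Shor(1989)]{clarksonshor1989}
K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Diao and Ernst(2005)]{diao2005}
Y. Diao and C. Ernst. The average crossing number of Gaussian random walks and polygons. In \emph{Physical and Numerical Models in Knot Theory}. World Scientific, 2005.

\bibitem[Erg\"ur et~al.(2023)]{ett2023}
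A. A. Erg\"ur, M. L. Telek, and J. Tonelli-Cueto. On the number of real zeros of random sparse polynomial systems. arXiv preprint, 2023.

\bibitem[Haas(2002)]{haas2002}
B. Haas. A simple counterexample to Kouchnirenko's conjecture. \emph{Beitr\"age zur Algebra und Geometrie}, 43, 2002.

\bibitem[Haris(2024)]{haris2024}
T. Haris. $k$NN attention demystified: A theoretical exploration for scalable Transformers. arXiv:2411.04013, 2024.

\bibitem[Jindal et~al.(2020)]{jindal2020}
G. Jindal, A. Pandey, H. Shukla, and C. Zisopoulos. How many zeros of a random sparse polynomial are real? In \emph{ISSAC}, 2020.

\bibitem[Khovanskii(1991)]{khovanskii1991}
A. G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.

\bibitem[Mussmann et~al.(2017)]{mussmann2017}
S. Mussmann, D. Levy, and S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. In \emph{UAI}, 2017.

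\bibitem[Seidel(1995)]{seidel1995}
R. Seidel. The upper bound theorem for polytopes: An easy proof of its asymptotic version. \emph{Computational Geometry}, 5, 1995.

\bibitem[Sturmfels(1994)]{sturmfels1994}
B. Sturmfels. On the number of real roots of a sparse polynomial system. In \emph{Hamiltonian and Gradient Flows, Algorithms and Control}. American Mathematical Society, 1994.

\bibitem[Ziegler(1995)]{ziegler1995}
G. M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.

\end{thebibliography}

\appendix
\section*{Appendix}
The appendix records the standard facts used above and the proof of Lemma \ref{lem:ties}.

\section{Preliminaries}
\label{app:prelims}

\subsection{Nondegenerate Zeros}
A zero $x$ of a $C^1$ map $F:\R^n\to\R^n$ is \emph{nondegenerate} if $\det F'(x)\neq0$.

\begin{lemma}
\label{lem:sard}
Almost surely, all zeros of $(f_1,\dots,f_n)$ are nondegenerate.
\end{lemma}
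\begin{proof}
The map $(\xi,x)\mapsto(f_1(x),\dots,f_n(x))$ is smooth, and its derivative with respect to $\xi$ is surjective everywhere. By the parametric form of Sard's theorem, $0$ is a regular value of $x\mapsto(f_1(x),\dots,f_n(x))$ for almost every $\xi$.
\end{proof}

\begin{lemma}
\label{lem:persist}
Suppose that $F_k\to F$ in $C^1$ on a neighborhood of a nondegenerate zero $x$ of $F$. Then every neighborhood of $x$ contains a zero of $F_k$ for all large $k$.
\end{lemma}
\begin{proof}
For any sufficiently small closed ball around $x$ and all large $k$, the map $y\mapsto y-F'(x)^{-1}F_k(y)$ is a contraction of the ball into itself. Its fixed point is a zero of $F_k$.
\end{proof}

\subsection{Random Linear Systems}
\begin{lemma}
\label{lem:kernel}
Let $\eta_0,\dots,\eta_n$ be independent standard Gaussian vectors in $\R^n$. The kernel of the matrix with these columns is almost surely a line, and it meets the open positive orthant with probability $2^{-n}$. The solution $z\in\R^n$ of $\eta_0+\sum_i\eta_iz_i=0$ has density proportional to $(1+\|z\|_2^2)^{-(n+1)/2}$.
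\end{lemma}
\begin{proof}
The matrix almost surely has rank $n$, and by rotation invariance its kernel is a uniformly random line in $\R^{n+1}$. Such a line almost surely meets exactly one of the $2^n$ pairs of opposite open orthants, each with the same probability. The stated density is that of the uniform distribution on lines in the chart $z\mapsto\R\cdot(1,z)$.
\end{proof}

\subsection{Gumbel Noise}
A \emph{standard Gumbel} variable $G$ satisfies $\Pr[G\leq y]=\exp(-e^{-y})$. For $\gamma>0$, \emph{Gumbel noise of shape $\gamma$} has density
$$y\mapsto\frac{\exp(-\gamma y-e^{-y})}{\Gamma(\gamma)},$$
where $\Gamma$ is the Gamma function. Shape $1$ gives the standard Gumbel distribution, and smaller shapes have heavier upper tails. We also use the fact that $\Gamma(\rho)\geq1/2$ for all $\rho>0$.

\section{Proof of Lemma \ref{lem:ties}}
\label{app:ties}
Let $\gamma_a:=\gamma$ for $a\in I$, and $\gamma_a:=1$ otherwise. Give each key $a$ independent Gumbel noise $G_a$ of shape $\gamma_a$, and define
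$$s_a(x):=\beta\ell_a(x)+G_a,\qquad h(x):=\max_{a\in A}s_a(x),\qquad Q:=\{x:s_a(x)=h(x)\text{ for all }a\in I\}.$$
For $S\in\mathcal S$ with $S^-=I$, there is a unique pair $(x_S,h_S)\in\R^n\times\R$ such that $s_a(x_S)=h_S$ for all $a\in S$. Let $\mathcal B_S$ be the event that $s_b(x_S)<h_S$ for all $b\notin S$.

\paragraph{The events are disjoint}
On $\mathcal B_S$ we have $x_S\in Q$. Let $x\in Q$. Since $\sum_{a\in S}\alpha_a=0$ and $s_a(x)=h(x)$ for $a\in S^-$,
$$\beta\ip u{x-x_S}=\sum_{a\in S}\alpha_a\big(s_a(x)-h_S\big)=\sum_{a\in S}\alpha_a\big(s_a(x)-h(x)\big)=\sum_{b\in S^+}\alpha_b\big(s_b(x)-h(x)\big)\leq0.$$
Equality forces all keys of $S$ to tie at $x$, and then $x=x_S$. So $x_S$ is the unique maximizer of $\ip u\cdot$ on $Q$, and $S$ is the set of keys with the largest perturbed score at that point. The set $Q$ does not depend on $S$. Hence at most one of the events $\mathcal B_S$ occurs.

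\paragraph{Their probabilities}
Change variables from $(G_a)_{a\in S}$ to $(x,h)=(x_S,h_S)$ by $G_a=h-\beta\ell_a(x)$. The Jacobian is $\beta^nD_S$. The keys outside $S$ have standard Gumbel noise, so
$$\Pr[\mathcal B_S]=\frac{\beta^nD_S}{\Gamma(\gamma)^{|I|}}\int_{\R^n}\int_{\R}\ \prod_{a\in S}e^{\gamma_a(\beta\ell_a(x)-h)}\ \exp\Big(-\sum_{a\in A}e^{\beta\ell_a(x)-h}\Big)\,dh\,dx.$$
Substitute $y:=\sum_{a\in A}e^{\beta\ell_a(x)-h}$, so that $e^{\beta\ell_a(x)-h}=q_ay$. With $\rho:=\sum_{a\in S}\gamma_a$, the inner integral equals
$$\prod_{a\in S}q_a^{\gamma_a}\int_0^\infty y^{\rho-1}e^{-y}\,dy=\Gamma(\rho)\prod_{a\in S^-}q_a^\gamma\prod_{b\in S^+}q_b.$$
The probabilities $\Pr[\mathcal B_S]$ sum to at most $1$. Since $\beta^n\,\Gamma(\rho)\geq1/2$, the lemma follows. \qed

\end{document}
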